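# Single-Track Datalog: The Greatest Refinement-Closed Fragment with Decidable Containment

Claude

*Autonomous unpublished manuscript*

## Abstract

Containment of Datalog queries is undecidable, and a long line of work has produced ever larger fragments in which it becomes decidable. We show where this line ends for fragments that are closed under *refinement*, that is, under splitting predicates into cases and adding tests to rule bodies.

Call a program *single-track* if its recursion cannot advance along two non-adjacent paths at once, as the same-generation program does. This property is decidable in exponential time. We prove that containment of Datalog in a refinement-closed fragment is decidable if and only if all programs of the fragment are single-track. Otherwise it is undecidable already for linear monadic queries with constants on the left-hand side. Single-track queries are strictly more expressive than nested guarded queries, and their boundedness problem is decidable. Among the fragments of linear Datalog that put no condition on extensional atoms, nested linear monadically defined queries have exactly the greatest expressive power compatible with deciding such containments.

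## 1 Introduction

A query $Q_1$ is contained in $Q_2$ if every answer to $Q_1$ is an answer to $Q_2$ on every database. This test underlies query optimization and reasoning with views. It is undecidable for Datalog [18], so research has concentrated on restricting the recursion of $Q_2$.

**Monadic and guarded Datalog.** Containment is decidable for monadic programs [11], and for arbitrary Datalog in a union of conjunctive queries [8]. Frontier-guarded Datalog admits recursive predicates of any arity, provided that one extensional atom of each rule contains all head variables [2]. Guarding by cliques has been studied for query evaluation [1].

**Navigational queries.** Containment of Datalog in conjunctive two-way regular path queries is decidable [7], as is containment of regular queries [16]. Bonatti identified another decidable class of recursive queries [5].

**Flag & check queries.** Rudolph and Krötzsch generalized monadic Datalog and path queries by letting a recursion refer to parameters, called flags [17]. Bourhis, Krötzsch and Rudolph combined flags, guards and nesting in the language $\mathsf{GQ}^+$. They showed that containment of Datalog in $\mathsf{GQ}^+$ is decidable and non-elementary [6]. Guarded fixpoint logics with parameters develop the idea further [3].

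**Second-order definability.** Courcelle observed that containment of Datalog in a monadic second-order definable query is decidable [12]. Bodirsky, Knäuer and Rudolph studied Datalog queries definable in guarded second-order logic through a Myhill–Nerode equivalence on databases [4]. These arguments start from a second-order definition of the query.

All of these results give sufficient conditions. They leave open whether a most expressive decidable fragment exists, and what it would be.

The question needs a closure assumption, since a decidable fragment can always be enlarged by an isolated program that happens to be equivalent to a simple one. Our assumption is mild. A *refinement* of a program splits its intensional predicates into cases and adds extensional atoms to rule bodies, where recursive rules may only receive unary atoms. Refining does not destroy monadicity, guardedness, linearity or the discipline of flags.

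We work with Boolean queries in a normal form; Section 2 explains why this loses no generality.

**Theorem 1.** *For every set $\mathcal F$ of Datalog queries that is closed under refinement, the following are equivalent.*

1. *Every query in $\mathcal F$ is single-track.*
2. *Containment of Datalog queries in queries from $\mathcal F$ is decidable.*
3. *Containment of linear monadic queries, with constants, in queries from $\mathcal F$ is decidable.*

*The single-track queries are themselves closed under refinement, and membership in this class is decidable in* ExpTime.

Thus a greatest such fragment exists, and a single pattern accounts for all undecidability outside it. The pattern is a relational counterpart of self-embedding in context-free grammars, whose absence implies regularity [9]. Our contributions are as follows.

- We define single-track queries and show that they are strictly more expressive than $\mathsf{GQ}^+$. This remains true if guards may be cliques and subqueries may use the recursive predicates of enclosing queries (Section 3).
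- We decide containment of Datalog in single-track queries, and boundedness of single-track queries (Section 4). With neither guards nor a second-order definition at hand, we bound the information that a derivation can pass across a cut of the database.
- We show that *every* other program has refinements with an undecidable containment problem (Section 5).
- We characterize the language $\mathsf{LinMQ}^+$ of [6] by a maximality property in the style of Lindström's theorem (Section 6).

Proofs not given in the main text are in the appendix.

## 2 Preliminaries

**Rules and queries.** Databases are finite and non-empty, and distinct constants denote distinct elements. A *program* is a finite set of Datalog rules with one head atom each. Its predicates are intensional (IDB) or extensional (EDB). Head variables that are missing from the body range over the whole domain. A rule is *recursive* if some body predicate is mutually recursive with the head predicate. A program is *linear* if each body has at most one IDB atom, and *monadic* if all IDB arities are at most one.

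A *query* is a program with a nullary predicate $\mathsf{goal}$. Containment with answer variables reduces to this case by marking the answer variables with fresh unary predicates. We discard rules that take part in no derivation of $\mathsf{goal}$.

We assume a *normal form*: the arguments of each IDB atom are pairwise distinct variables. EDB atoms are unrestricted and may contain constants. In an arbitrary program, unification along a derivation equates some arguments with each other or with constants, and a tree automaton can guess and verify which ones. Copying each IDB predicate once per state and deleting redundant arguments gives an equivalent program in normal form, with the same unified derivations. Each refinement of this program is equivalent to a refinement of the original one.

**Derivation trees.** The nodes of a *derivation tree* $t$ are labeled with renamed copies of rules. A node has one child for each IDB atom in its body, and that atom is the head of the child. Variables outside the head of a node are fresh. We write $t_v$ for the subtree at $v$. The *interface* $I_v$ is the set of head variables at $v$, and $I_t$ is the interface of the root. Every variable that occurs both inside and outside $t_v$ belongs to $I_v$.

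A *match* of $t$ in a database is an assignment satisfying all EDB atoms of $t$. A fact is derivable exactly if some derivation tree for it has a match. The EDB atoms of $t$ form its *canonical database*. We have $Q_1\sqsubseteq Q_2$ exactly if $Q_2$ holds in the canonical database of every derivation tree of $Q_1$ for $\mathsf{goal}$ [8].

A *context* is a derivation tree in which one IDB body atom, the *hole*, has no child. Its *spine* consists of the nodes from the root down to the rule containing the hole. An IDB body atom of a spine rule is a *side atom* if it is neither the hole nor the head of the next spine node. Contexts compose by plugging into the hole. If $w$ is a proper descendant of $v$, then $t[v,w]$ is the context obtained by deleting $t_w$ from $t_v$.

**Flag & check queries [6, 17].** A flag & check program may use special constants $\lambda_1,\dots,\lambda_m$, its *flags*, and a nullary IDB predicate $\mathsf{hit}$. It defines the tuples whose assignment to the flags makes $\mathsf{hit}$ derivable. Rule bodies may *call* other such programs like predicates, up to a finite nesting depth. The Boolean query asks whether the outermost program has an answer.

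In $\mathsf{GQ}^+$, each body has an EDB atom containing all head variables. In $\mathsf{LinMQ}^+$, all programs are monadic and linear, where calls do not count as IDB atoms. These queries translate to Datalog by passing the flags as extra arguments of the IDB predicates.

## 3 Single-Track Queries

**Definition 1.** A *split* of a derivation tree or context colors some of its variables red or blue, so that no EDB atom contains both colors. A node is *mixed* if its interface contains both colors.

The *links* of a context are the EDB atoms and side atoms of its spine rules. A *track* is a sequence of variables, leading from the root interface to the hole, in which consecutive variables share a link.

A *double track of length $m\ge1$* consists of a derivation tree $t$, a split of $t$, and nodes $v_0,\dots,v_m$, where $v_0$ is the root and each $v_{i+1}$ is a proper descendant of $v_i$, such that

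- (a) no colored variable lies in two of the interfaces $I_{v_i}$, and
- (b) $t[v_0,v_m]$ has a red track and a blue track.

A query is *single-track* if the lengths of its double tracks are bounded.

Condition (a) makes both tracks advance, so a flag cannot serve as a track. Interfaces are separators. Hence a track contains a track of every sub-context $t[u,u']$ along the spine: take the part that ends at its first visit to $I_{u'}$ and begins at its last visit to $I_u$ up to that point. In particular, all spine nodes of a double track are mixed, and $v_i,\dots,v_j$ form a double track for all $i<j$.

**Example 1.** The same-generation rule
$$p(x,x')\wedge p(y,y')\wedge U(x',y')\to U(x,y)$$
yields double tracks of every length: color the first arguments red and the second ones blue. Adding the guard $q(x,y)$ removes them all. Adding $q(x,z)\wedge q(z,y)$ instead does not, since $z$ can stay uncolored.

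**Example 2.** The *braid query* has the rules
$$\begin{aligned}
\mathit{start}(x)\wedge\mathit{start}(y)\wedge U(x,y)&\to\mathsf{goal}\\
p_{11}(x,x')\wedge p_{12}(x,y')\wedge p_{21}(y,x')\wedge p_{22}(y,y')\wedge U(x',y')&\to U(x,y)\\
\mathit{end}(x)\wedge\mathit{end}(y)&\to U(x,y).
\end{aligned}$$
The arguments of $U$ never share an EDB atom, and neither is a flag. Yet no two consecutive nodes can be mixed, so the query is single-track.

**Example 3.** Side atoms have to count as links. Consider
$$a(x,x')\wedge U(x',z)\wedge U(z,y')\wedge b(y',y)\to U(x,y),\qquad e(x)\wedge e(y)\to U(x,y).$$
With EDB atoms as the only links, there would be no double track. But on the database with facts $e(0)$, $a(i+1,i)$ and $b(i,i+1)$, the relation $U$ is the identity. The program thus compares the lengths of two paths, just as same-generation does.

**Definition 2.** A query $Q'$ is a *refinement* of $Q$ if each IDB predicate of $Q'$ is a copy of one of $Q$, its goal is a copy of $\mathsf{goal}$, and each rule of $Q'$ arises from a rule of $Q$ by

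- replacing each occurrence of an IDB predicate by one of its copies, and
- adding EDB atoms to the body, all of them unary if the resulting rule is recursive in $Q'$.

A rule of $Q$ may be used any number of times, or not at all.

Long double tracks can be made periodic. A *double loop* is a context $C$ with a split such that:

- the root head and the hole have the same predicate and the same colors, position by position;
- no colored variable occurs in both of them;
- every power $C^n$, $n\geq 1$, has a red track and a blue track.

**Lemma 2.** *A query is single-track if and only if it has no double loop. In that case the lengths of its double tracks are bounded by a computable, doubly exponential function of its size.*

**Proposition 3.** *Being single-track is decidable in* ExpTime*, and is preserved under refinement.*

To compare with earlier languages, we use a generous extension of $\mathsf{GQ}^+$. In a *liberal* flag & check query, we only require that any two distinct head variables of a rule share an EDB atom of its body. Moreover, a called program may use the flags and IDB predicates of the programs that enclose it, in the spirit of [3]. The translation to Datalog then passes the inherited flags as arguments too.

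**Theorem 4.** *The Datalog translation of every liberal flag & check query is single-track. The braid query is not equivalent to any liberal flag & check query, and hence not to any $\mathsf{GQ}^+$ query.*

## 4 Deciding Single-Track Query Containment

**Theorem 5.** *Containment of Datalog queries in single-track queries is decidable. The running time is bounded by a tower of exponentials whose height is elementary in the input size.*

No elementary bound is possible, by Theorem 4 and the lower bounds in [6, Section 8].

Suppose that a database is cut into two parts that share a few elements. A match of a derivation tree induces a split, with one color for the interior of each part. Such a split can have mixed nodes at any depth. We show that recoloring confines them, up to a bounded number of rounds in which an interface is set aside as parameters. We then show that each round passes only boundedly much information.

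Two splits of $t$ are *equivalent* if they color the same set of variables and agree on $I_t$. We write $\chi\setminus X$ for $\chi$ with the variables in $X$ uncolored. Splits are tacitly restricted to subtrees.

**Definition 3.** A split $\chi$ of $t$ is *$0$-separable* if the root is not mixed. It is *$(n+1)$-separable* if there is an equivalent split $\chi'$ such that, for every node $v$, the split $\chi'\setminus I_t$ of $t_v$ is $n$-separable.

Uncolored variables play no role in this definition. If the root is not mixed, the split is $n$-separable for all $n$, since we can give all colored variables the same color.

A split is *minimal* if no equivalent split has a strictly smaller set of mixed nodes under inclusion. In a minimal split, every mixed node is explained by two tracks.

**Lemma 6.** *Let $\chi$ be a minimal split of a tree $t$ with root $v$, and let $w\ne v$ be mixed. Then $t[v,w]$ has a red track and a blue track.*

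**Proposition 7.** *Suppose that $Q$ has IDB arities at most $k$ and no double track of length $m$. Then every split of every derivation tree of $Q$ is $n$-separable for $n=k!\,(m+1)^k$.*

If every argument position of a predicate $U$ is colored, we view its extension as a Boolean matrix. Rows are indexed by tuples for the red positions, and columns by tuples for the blue positions. The next result is proved by a rectangle argument of the kind used in communication complexity [15].

**Proposition 8.** *Let $U$ be an IDB predicate of any program $P$, with all positions colored. Suppose that every derivation tree for $U$ has an $n$-separable split that colors all variables and gives the root arguments the colors of their positions. Then, in every database, $U$ has at most $f(P,n)$ distinct rows. The bound $f(P,n)$ is computable, and is at most a tower of exponentials in $|P|$ of height polynomial in $n$.*

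Let $\Gamma$ be a finite set of constants that includes those of $Q$. For databases $A,B$ with constants $\Gamma$, let $A\oplus B$ be their disjoint union with the constants identified. Following [4], put $A\equiv A'$ if, for all $B$, the query $Q$ holds in $A\oplus B$ exactly when it holds in $A'\oplus B$.

**Proposition 9.** *If $Q$ is single-track, then $\equiv$ has at most $N$ classes, where $N$ is computable from $Q$ and $|\Gamma|$ and is at most a tower of exponentials of elementary height.*

*Proof of Theorem 5.* Let $Q_2$ be single-track. Let $\Gamma$ consist of the constants of $Q_1$ and $Q_2$ together with $k\ge1$ fresh ones, where $k$ bounds the IDB arities of $Q_1$. Compute $N$ for $Q_2$ and $\Gamma$.

Let $t$ be a derivation tree of $Q_1$ for $\mathsf{goal}$. For a node $v$, let $A_v$ be the canonical database of $t_v$, with the $i$-th head variable named by the $i$-th fresh constant. The canonical database of $t$ is then $A_v\oplus B_v$, where $B_v$ comes from the rest of the tree. Unused constants are isolated elements and do not affect $Q_2$.

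Suppose that $w$ is a proper descendant of $v$ with the same head predicate, and that $A_w\equiv A_v$. Replacing $t_v$ by $t_w$ gives a smaller tree with canonical database $A_w\oplus B_v$, and the truth value of $Q_2$ is unchanged. So a smallest counterexample to $Q_1\sqsubseteq Q_2$ has height at most $|Q_1|\cdot N$. We evaluate $Q_2$ on all trees up to this height. ∎

The same congruence settles boundedness, which [6] proposes as a direction for further work.

**Theorem 10.** *It is decidable whether a single-track query is equivalent to a union of conjunctive queries.*

## 5 Undecidability Beyond Single-Track Queries

**Theorem 11.** *Fix any query $Q$ that is not single-track. It is undecidable whether a given linear monadic query, with constants, is contained in a given refinement of $Q$. If $Q$ is linear, this holds even for refinements that add only unary atoms.*

We use the following undecidable problem (see [13]). Given a finite set of tiles, horizontal and vertical compatibility relations, and tiles $s$ and $f$, is there a correctly tiled rectangle whose first tile is $s$ and whose last tile is $f$?

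List a rectangle row by row, as a word whose letters are tiles with a bit marking the ends of rows. Let $K$ be the regular language of words $w_1\cdots w_N$ that begin with tile $s$, end with $(f,1)$, and satisfy horizontal compatibility after each letter with bit $0$. For $w\in K$, let $d$ be the first position with bit $1$. Call a pair of letters *bad* if their bits differ or their tiles are vertically incompatible. A tiling exists exactly if some $w\in K$ has no bad pair $(w_n,w_{n+d})$ with $1\le n\le N-d$.

**The left-hand query.** Take a fresh constant $c$, a fresh binary predicate $\mathit{near}$, and fresh unary predicates $\mathit{First}$, $\mathit{Mark}$, $M_0,M_1,M_2$, and $L_a$ for each letter $a$. The elements of the database $D_w$ are $0,\dots,N$, the constant $c$, and the constants of $Q$. Its facts are:

- for each $i<N$, all facts of $\mathit{near}$ and of the EDB predicates of $Q$ whose arguments are among $i$, $i+1$ and the constants;
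- $\mathit{First}(0)$, $\mathit{Mark}(d)$, $M_{i\bmod 3}(i)$ for $0\le i\le N$, and $L_{w_i}(i)$ for $1\le i\le N$.

Take a finite automaton for $K$ that also counts positions modulo $3$ and remembers whether it has seen a bit $1$. Use one unary IDB predicate per state, and one rule per transition that lists the facts for $i,i+1$. This gives a linear monadic query $Q_1$ whose canonical databases are exactly the $D_w$ with $w\in K$.

**The right-hand query.** By Lemma 2, $Q$ has a double loop $C$. We may uncolor all variables outside its spine rules. Choose a context $T$ leading from $\mathsf{goal}$ to the predicate of $C$, and a derivation tree $S$ for that predicate. For $n\ge1$, put
$$t_n=T\cdot C\cdot C^n\cdot C\cdot S .$$
Color the variables of the $n$ *middle* copies as in $C$, and no others. This is a split. Indeed, the two padding copies carry part of the coloring of $C$, and no colored variable passes through them to $T$ or $S$.

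A colored variable has *level* $0$ if it is in the root interface of the first middle copy. Otherwise its level is the index of the first middle copy that contains it. The colored variables of copy $i$ have levels $i-1$ and $i$. Those in the hole of copy $n$ have level $n$.

For $e\in\{0,1,2\}$ and a bad pair $(a,b)$, decorate $t_n$ as follows.

1. Add $M_{j\bmod3}(x)$ for each red $x$ of level $j$, and $M_{(j+e)\bmod3}(x)$ for each blue $x$ of level $j$.
2. Add $\mathit{First}(x)$ for each red $x$ of level $0$, and $\mathit{Mark}(x)$ for each blue $x$ of level $0$.
3. In the hole of copy $n$, add $L_a(x)$ for each red $x$ and $L_b(x)$ for each blue $x$.
4. Whenever distinct $x,y$ of the same color occur in a side atom of a middle copy, add $\mathit{near}(x,y)$ to the rule at the corresponding child.

The unary atoms go into spine rules of the middle copies.

The decorated trees, for all $n,e,a,b$, are exactly the derivation trees of a refinement $Q_2$ of $Q$. To obtain it, use a private copy of the head predicate for each node of $T$, $S$ and the padding copies. For each node of a middle copy, use a copy indexed by that node of $C$, by $(e,a,b)$, by the index $i$ modulo $3$, and by whether $i=1$ and whether $i=n$. Only spine rules of middle copies can be recursive, and they receive only unary atoms. If $Q$ is linear, step 4 adds nothing.

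**Lemma 12.** *For $w\in K$, the query $Q_2$ holds in $D_w$ if and only if $(w_n,w_{n+d})$ is bad for some $n$ with $1\le n\le N-d$.*

So a tiling exists exactly if $Q_1\not\sqsubseteq Q_2$, which proves Theorem 11.

*Proof of Theorem 1.* Theorem 5 gives (1)⇒(2), and (2)⇒(3) is trivial. Theorem 11 gives (3)⇒(1). The last sentence is Proposition 3. ∎

## 6 Linear Datalog

Monadic Datalog is defined by looking at IDB atoms alone, whereas guards and tracks also involve EDB atoms. Call a set of queries *EDB-independent* if it is closed under the operation of Definition 2, with EDB atoms now added and deleted freely. For linear programs, the greatest decidable fragment of this kind has the expressive power of a known language.

An *unfolding* of a linear program is an infinite sequence of rules, glued together as in a derivation tree. A variable is *transient* if it occurs in only finitely many heads of the unfolding. The program is *thin* if every unfolding has a head with at most one transient variable.

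**Theorem 13.** *Let $\mathcal F$ be an EDB-independent set of linear queries. Containment of Datalog queries in queries from $\mathcal F$ is decidable if and only if all queries in $\mathcal F$ are thin. The thin queries form an EDB-independent set, and they express exactly the Boolean $\mathsf{LinMQ}^+$ queries.*

## 7 Conclusions

The table summarizes our results on deciding containment of Datalog in a fragment.

| Fragments considered | Greatest decidable one | Source |
|---|---|---|
| closed under refinement | single-track queries | Theorem 1 |
| linear, closed under refinement by unary atoms | linear single-track queries | Theorems 5, 11 |
| linear, EDB-independent | thin queries, equivalent to $\mathsf{LinMQ}^+$ | Theorem 13 |

These are statements about programs. A program that is not single-track may be equivalent to one that is, as the non-linear program for transitive closure shows. What Theorem 11 excludes is an algorithm that also handles its refinements.

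Two questions remain open. For non-linear programs, our reduction adds binary atoms to non-recursive rules, and we do not know the frontier when only unary atoms may be added. Also, our upper bound is far from the exact bounds that [6] obtains for each nesting depth. It would be useful to find a parameter of single-track programs that determines the height of the tower.

## Appendix: Proofs

### Proofs for Section 3

**Proof of Lemma 2.** The *type* of a context with a split records:

- the predicates of its root head and its hole, and the colors of their positions;
- which colored positions of these two atoms carry the same variable;
- which of these positions are joined by a monochromatic path of links.

There are exponentially many types. When two contexts with matching interfaces are composed, their types determine the type of the result.

Given a double track of length $m$, label each pair $i<j$ with the type of $t[v_i,v_j]$. If $m$ exceeds a doubly exponential bound, Ramsey's theorem gives $h<i<j$ whose three pairs have the same type $\tau$. Hence $\tau\tau=\tau$, and all powers of $C=t[v_h,v_i]$ have type $\tau$. By (a) and (b), $C$ is a double loop.

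Conversely, let $C$ be a double loop. Complete $C^{m+1}$ by any derivation tree, and color only the variables of the first $m$ copies. The colored variables of the last copy lie in its root interface and not in its hole, so this is a split. The roots of the $m+1$ copies form a double track of length $m$. ∎

**Proof of Proposition 3.** By the preceding proof, a query is not single-track exactly if some context has an idempotent type with tracks of both colors and no colored variable shared by root head and hole.

We compute all realized types. First, a least fixpoint computation finds the partial colorings of IDB atoms that extend to a split of some derivation tree. From these we obtain the types of contexts whose spine is a single rule. Then we close under composition. Each step takes exponential time.

Now let $Q'$ refine $Q$, and suppose that $Q'$ has arbitrarily long double tracks. A branch contains at most $|Q'|$ non-recursive rules. So $Q'$ has arbitrarily long double tracks whose spine rules are all recursive. Erase the added atoms and replace the copies of predicates by their originals. The split remains a split. The tracks survive, because only unary atoms were removed from their spine. Hence $Q$ is not single-track. ∎

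**Proof of Theorem 4.** Give each call its own copy of the called program, so that the programs form a tree.

*Inclusion.* Suppose that there is a double loop $C$. Each step of its spine stays in a program, enters a called program, or passes to an enclosing program. Since the spine returns to its first predicate, one of the visited programs, say $\Pi$, encloses all others. The flags of $\Pi$, including inherited ones, are passed unchanged along the whole spine. They therefore occur in both the root head and the hole, and are uncolored.

A spine node belonging to $\Pi$ is mixed. Its red and blue head variables are not flags, so they share an EDB atom. This contradicts the definition of a split.

*Strictness.* Let $S_n$ be the canonical database of the braid query with layers $0,\dots,n$. Its graph is a *braid*: each layer consists of two non-adjacent vertices, and consecutive layers are completely joined. A braid with at least two layers stays connected when a clique is removed. For $n\geq1$, the only homomorphism from any $S_m$ to $S_n$ is the identity of $S_n$.

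Suppose that a liberal query is equivalent to the braid query. One of its derivation trees $t$ has a canonical database $E$ that maps to $S_n$. As $E$ satisfies the braid query, some $S_m$ maps to $E$. The composite is the identity. So the graph of co-occurrence in EDB atoms of $t$ contains an induced braid of $n+1$ layers, consisting of variables. Let $c$ bound the number of variables in a rule, including flags.

The *region* of a call consists of its node and all descendants that are reached without passing to a predicate of an enclosing program. A set of nodes *covers* a set of variables if each of them occurs at one of the nodes.

Suppose that the region of a call to $\Pi$ covers a braid $B$ of $\ell$ consecutive layers that avoids the flags of $\Pi$, where $\ell$ is large. Cut the region above each node whose head is a predicate of $\Pi$. Each cut interface meets $B$ in a clique, so the rest of $B$ lies on one side of the cut. Orient each cut toward that side. Some piece has no outgoing cut, and this piece covers $B$.

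The piece consists of one node $v$ and the regions of the calls made at $v$. Delete the layers that contain a variable of $v$. At least $(\ell-c)/(c+1)$ consecutive layers remain. They are connected and avoid the variables of $v$. So they are covered by the region of a single call made at $v$, and they avoid the flags of that call.

The same deletion, applied to the goal rule, starts this descent. For large $n$ it continues beyond the nesting depth of the query, a contradiction. ∎

### Proofs for Section 4

**Proof of Lemma 6.** First, every ancestor $u$ of $w$ is mixed. Otherwise, give all colored variables of $t_u$ the color occurring in $I_u$, or red if there is none. This is an equivalent split. It has no new mixed nodes, and $w$ is no longer mixed, contrary to minimality.

Let $Z$ be the set of red variables that can be reached from a red variable of $I_w$ by a red path of links of $t[v,w]$. If $Z$ meets $I_v$, we have a red track. Suppose that it does not. Recolor blue

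- the variables in $Z$,
- all red variables of $t_w$, and
- all red variables of each subtree whose head is a side atom meeting $Z$.

A side atom meeting $Z$ has all its red variables in $Z$, because it is a link. So, among the variables of spine rules, exactly those in $Z$ change color.

An EDB atom of a spine rule has either all or none of its red variables in $Z$. Each subtree off the spine is either unchanged or now has only one color. We have thus obtained a split, and it is equivalent to $\chi$ since $Z\cap I_v=\emptyset$.

All spine nodes were mixed before, so there is no new mixed node. But $w$ is no longer mixed, contrary to minimality. The argument for blue is symmetric. ∎

**Proof of Proposition 7.** Suppose that a split of $t$ is not $n$-separable. We construct nodes $w_0,\dots,w_n$ and minimal splits $\chi_i$ of $t_{w_i}$ such that $\chi_i$ is not $(n-i)$-separable. Let $w_0$ be the root, and let $\chi_0$ be a minimal split equivalent to the given one.

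For $i<n$, apply Definition 3 with $\chi'=\chi_i$. There is a node $w_{i+1}$ of $t_{w_i}$ such that the split $\chi_i\setminus I_{w_i}$ of $t_{w_{i+1}}$ is not $(n-i-1)$-separable. Let $\chi_{i+1}$ be a minimal split equivalent to that one and having no additional mixed nodes.

A split that fails to be separable at some level has a mixed root. The construction therefore gives:

1. if $i<j$, then $\chi_j$ colors no variable of $I_{w_i}$;
2. if $i\le j$, then $w_j$ is mixed under $\chi_i$.

In particular, the $n+1$ interfaces $I_{w_i}$ are pairwise distinct.

The sunflower lemma [14] states that among more than $k!\,(p-1)^k$ distinct sets of size at most $k$, there are $p$ sets whose pairwise intersections all coincide. With $p=m+2$, we obtain indices $i_{-1}<i_0<\dots<i_m$ whose interfaces have this property. Their common intersection lies in $I_{w_{i_{-1}}}$, so it is uncolored under $\chi_{i_0}$ by (1).

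Hence the nodes $w_{i_0},\dots,w_{i_m}$ and the split $\chi_{i_0}$ satisfy condition (a) of Definition 1. By (2) and Lemma 6, they satisfy condition (b). This is a double track of length $m$, a contradiction. ∎

**Proof of Proposition 8.** We use induction on $n$, for all programs at once. In this proof we allow different constants to denote the same element. For programs in normal form, derivability is still characterized by matches.

If $n=0$, then $U$ has no derivation tree or all its positions have the same color. There are at most two distinct rows.

Now let the hypothesis hold for $n+1$, and let $z_1,\dots,z_k$ be the head variables at the root.

*An auxiliary program.* Annotate each node with the colors of its variables and with which of its head variables are which $z_i$. The annotated rules form a finite alphabet. Consider the property that the split of an annotated tree is $n$-separable after uncoloring the $z_i$. It is definable in monadic second-order logic, directly from Definition 3, with $O(n+1)$ quantifier alternations. So we can compute a deterministic bottom-up tree automaton $\mathcal A$ for it [19].

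Define a program $P'$ as follows. Its IDB predicates are triples consisting of a predicate of $P$, an annotation of its positions, and an *accepting* state of $\mathcal A$. Its rules are the annotated rules of $P$ such that

- each $z_i$ has the color of position $i$ of $U$,
- all variables are colored and no EDB atom has both colors, and
- the states follow a transition of $\mathcal A$.

In these rules, replace each $z_i$ by a new constant $c_i$ and delete it from the IDB atoms. Call a predicate of $P'$ *final* if it is a copy of $U$ whose $i$-th position is annotated $z_i$ for all $i$. Final predicates are nullary.

By the hypothesis and Definition 3, every derivation tree for $U$ has an annotation that is a derivation tree of $P'$ for a final predicate. Conversely, every such tree of $P'$ comes from one for $U$. So $U(\vec a,\vec b)$ holds, with $\vec a$ red and $\vec b$ blue, exactly if $P'$ derives a final predicate when the $c_i$ denote $(\vec a,\vec b)$.

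Only accepting states are used, so the annotation of every derivation tree of $P'$ is an $n$-separable split. By induction, each IDB predicate of $P'$ has at most $N=f(P',n)$ distinct rows. It thus has at most $M=2^N$ distinct columns.

*Certificates.* Fix a database and a pair $(\vec a,\vec b)$ for which $U$ is false. Evaluate $P'$ for these values of the $c_i$. For each IDB predicate $V$ of $P'$, choose maps $\mathrm{row}_V$ and $\mathrm{col}_V$ from tuples to $\{1,\dots,M\}$, and a set $E_V$ of pairs of numbers, such that
$$V(\vec x,\vec y)\iff(\mathrm{row}_V(\vec x),\mathrm{col}_V(\vec y))\in E_V .$$
For final $V$, choose $E_V=\emptyset$.

Call an EDB atom of $P'$ red if it contains a red variable or a constant $c_i$ of a red position. Call it blue otherwise. Let $\rho$ be a rule with head $V_0$ and IDB body atoms $V_1,\dots,V_s$. Each assignment of the red variables that satisfies the red atoms of $\rho$ gives a tuple $(i_0,\dots,i_s)$ of row numbers. Let $R_\rho$ be the set of these tuples. Define $B_\rho$ in the same way from blue assignments and column numbers.

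The set $R_\rho$ depends only on $\vec a$ and the row maps. The set $B_\rho$ depends only on $\vec b$ and the column maps. Red and blue assignments are independent, so the relations $V$ are closed under $\rho$ exactly if
$$\bigwedge_{h=1}^{s}(i_h,j_h)\in E_{V_h}\ \Longrightarrow\ (i_0,j_0)\in E_{V_0}\qquad\text{for all }\vec i\in R_\rho,\ \vec j\in B_\rho. \tag{$*$}$$
The *certificate* of $(\vec a,\vec b)$ is the family of all sets $E_V$, $R_\rho$ and $B_\rho$. The number $K$ of possible certificates has an elementary bound in $M$ and $|P'|$, independent of the database.

*Mixing.* Let $(\vec a,\vec b)$ and $(\vec a',\vec b')$ have the same certificate. Let the constants $c_i$ denote $(\vec a,\vec b')$. Define relations $V$ from the row maps of the first pair, the column maps of the second pair, and the common sets $E_V$. The sets $R_\rho$ and $B_\rho$ are unchanged, so $(*)$ holds. We have a model of $P'$ in which all final predicates are false. Therefore $U(\vec a,\vec b')$ is false.

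It follows that the complement of $U$ is a union of at most $K$ rectangles. So $U$ has at most $2^K$ distinct rows. Each step of the induction adds $O(n+1)$ exponentials, which gives the stated bound. ∎

**Proof of Proposition 9.** By Lemma 2 and Proposition 7, we can compute an $n$, elementary in $|Q|$, such that all splits of derivation trees of $Q$ are $n$-separable.

Take databases $A_1,\dots,A_s$ and $B_1,\dots,B_{s'}$ with constants $\Gamma$. Store them in one database $D$, disjoint apart from $\Gamma$, with new elements $a_i$ and $b_j$ as their names. For each fact $p(\vec e)$ of $A_i$, put $p^{\mathrm{red}}(a_i,\vec e)$ into $D$. For each non-constant element $e$ of $A_i$, put in $\mathit{dom}^{\mathrm{red}}(a_i,e)$. Store the $B_j$ in the same way, using blue predicates.

Define a program $P^\oplus$. For each rule of $Q$, consider every way to replace some variables by constants from $\Gamma$, color the remaining variables, and color the EDB atoms, so that each variable occurs only in EDB atoms of its own color. For each such choice, form a rule as follows.

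- Index each IDB predicate by the colors or constants of its arguments, delete the constant arguments, and add arguments $z_{\mathrm{red}},z_{\mathrm{blue}}$.
- Replace each EDB atom $p(\vec x)$ of color $\kappa$ by $p^\kappa(z_\kappa,\vec x)$.
- Add $\mathit{dom}^\kappa(z_\kappa,x)$ for each original variable $x$ of color $\kappa$.

Every fact of $A_i\oplus B_j$ belongs to $A_i$ or to $B_j$. Hence $P^\oplus$ derives $\mathsf{goal}(a_i,b_j)$ in $D$ exactly if $Q$ holds in $A_i\oplus B_j$.

Each derivation tree of $P^\oplus$ comes with a split that colors all variables, where $z_\kappa$ has color $\kappa$. Uncolor these two variables. As far as colored variables are concerned, each subtree is then a derivation tree of $Q$ with a split. The $\mathit{dom}$ atoms impose no constraint, since each has only one colored variable. So each subtree is $n$-separable, and the split of a tree for $\mathsf{goal}$ is $(n+1)$-separable.

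By Proposition 8, $\mathsf{goal}$ has at most $N=f(P^\oplus,n+1)$ distinct rows, and $P^\oplus$ depends only on $Q$ and $\Gamma$. If there were $N+1$ pairwise inequivalent databases $A_i$, we could choose the $B_j$ to distinguish all pairs. This would give $N+1$ distinct rows. ∎

**Proof of Theorem 10.** A query $Q$ is equivalent to a union of conjunctive queries exactly if there is a bound $c$ such that each of its canonical databases contains at most $c$ facts that already satisfy $Q$. For necessity, take the size of the largest disjunct. For sufficiency, take as disjuncts the finitely many sets of at most $c$ facts that satisfy $Q$, up to isomorphism.

Let $Q_1$ consist of the rules of $Q$ together with a marked copy of each rule without its EDB atoms. Derivation trees of $Q_1$ correspond to pairs $(t,X)$, where $t$ is a derivation tree of $Q$ and $X$ is the set of nodes whose EDB atoms are kept.

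Consider the language of those pairs whose kept atoms satisfy $Q$. Membership is decidable. The replacement argument in the proof of Theorem 5 gives a computable bound on the index of its Myhill–Nerode congruence. We can therefore construct its minimal tree automaton, by testing trees and contexts of bounded height. From this we obtain a monadic second-order formula $\varphi(X)$ for the language.

It remains to decide whether $t\mapsto\min\{|X| : t\models\varphi(X)\}$ is bounded on the regular set of derivation trees of $Q$. This function is definable in cost monadic second-order logic, for which boundedness over finite trees is decidable [10]. ∎

### Proofs for Section 5

**Proof of Lemma 12.** Suppose that $(a,b)=(w_n,w_{n+d})$ is bad. Decorate $t_n$ using $(a,b)$ and $e=d\bmod3$. Map red variables of level $j$ to $j$, blue variables of level $j$ to $d+j$, and uncolored variables to $c$. In each original EDB atom and each $\mathit{near}$ atom, the colored variables have one color and at most two consecutive levels. So these atoms hold in $D_w$. The added unary atoms hold by construction.

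Conversely, let $h$ be a match in $D_w$ of $t_n$, decorated using $(e,a,b)$. The atoms $M_j$ force all colored variables into $\{0,\dots,N\}$.

Take a red track of $C^n$, and let $x,y$ be distinct consecutive variables on it. They share an original EDB atom or, by step 4, a $\mathit{near}$ atom. Thus $|h(x)-h(y)|\le1$. Their levels also differ by at most one. The numbers $h(x)-\mathrm{level}(x)$ and $h(y)-\mathrm{level}(y)$ therefore differ by at most two. By step 1 they are congruent modulo $3$, so they are equal.

Hence $h-\mathrm{level}$ is constant along the track. By step 2 its value is $0$. The track ends at position $n$, and step 3 gives $w_n=a$. In the same way, the value along a blue track is $d$. This gives $n+d\le N$ and $w_{n+d}=b$. ∎

### Proofs for Section 6

**Proof of Theorem 13.** Thinness depends only on IDB atoms and is inherited when predicates are copied. So the thin queries are EDB-independent.

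*Thin queries are single-track.* A double loop $C$ gives the unfolding $C^\omega$. All its colored variables are transient and all its nodes are mixed, so the program is not thin. By Theorem 5, containment in thin queries is decidable.

*Thinness is necessary.* Let $Q\in\mathcal F$ have an unfolding with at least two transient variables in every head. Choose a red and a blue transient variable in the first head. Keep each choice as long as that variable stays in the head. When it leaves, choose a transient variable of the new head that differs from the choice for the other color. A variable that has left never returns, so no variable receives both colors.

Let $Q^*$ contain the following versions of each rule of $Q$: the version without EDB atoms, and all versions whose EDB atoms are $p(x,x')\wedge p(y,y')$, with $x,y$ from the head and $x',y'$ from the IDB body atom. Then $Q^*\in\mathcal F$.

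Along the unfolding, use the versions that link successive red choices and successive blue choices. All colored variables are transient, so there are infinitely many nodes whose interfaces pairwise share no colored variable. Cut off the unfolding at any of them and complete it with rules that have no EDB atoms. This gives arbitrarily long double tracks of $Q^*$. Since $\mathcal F$ is closed under refinement, Theorem 11 shows that containment in $\mathcal F$ is undecidable.

*From thin programs to $\mathsf{LinMQ}^+$.* The language $\mathsf{LinMQ}^+$ is closed under conjunction, disjunction and existential quantification, by adding one level of calls. It expresses equality by the rules $\to A(\lambda_1)$ and $A(\lambda_2)\to\mathsf{hit}$.

For IDB predicates $U,V$ of a thin program, let $R_{U,V}(\vec x,\vec y)$ say that some context with root head $U(\vec x)$ and hole $V(\vec y)$ has a match. We include the empty context if $U=V$. We show by induction on the maximal IDB arity that $R_{U,V}$ is definable in $\mathsf{LinMQ}^+$, even if constants may coincide.

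Restrict the dependency graph to predicates of arity at least two. Let $G$ be a strongly connected component, and let $U\in G$. We claim that the variable at some position of $U$ stays in the head along every walk from $U$ within $G$. Otherwise, for each position, some closed walk at $U$ drops its variable. By repeatedly dropping an oldest head variable, we get an unfolding within $G$ in which all variables are transient. All its heads have at least two variables, contrary to thinness.

Copy the predicates of $G$ according to the current position of this surviving variable, and replace the variable by a constant. The resulting program is thin and has smaller arity. Apply the induction hypothesis, and then turn the constant into a flag that is passed to all calls. This defines the contexts that start at $U$ and stay within $G$.

Let $S_{U,V}$ be the relation defined by non-empty contexts whose intermediate predicates all have arity at least two. Such a context passes through boundedly many components. So $S_{U,V}$ is a positive existential combination of relations that are already definable.

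Finally, treat nullary predicates as unary ones with a dummy argument. For all $W,W'$ of arity at most one, take the rules
$$S_{U,W}(\vec\lambda,y)\to W(y),\qquad W(x)\wedge S_{W,W'}(x,y)\to W'(y),\qquad W(x)\wedge S_{W,V}(x,\vec\lambda')\to\mathsf{hit}.$$
Add $S_{U,V}(\vec\lambda,\vec\lambda')\to\mathsf{hit}$, and the equality case if $U=V$. This linear monadic program defines $R_{U,V}$. If all arities are at most one, there are no components, so the argument also covers the base case. The query itself is a disjunction of relations $R_{\mathsf{goal},V}$, each followed by a rule for $V$ without an IDB body atom.

*From $\mathsf{LinMQ}^+$ to thin programs.* We linearize nested calls as in [6, Section 4]. To apply a rule, first check its EDB atoms, then execute its calls one after another, and then continue with its IDB body atom or return. The variables of suspended rules and the current flags are carried as extra arguments. The nesting depth bounds the stack of suspended rules, so this is a finite linear program.

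In an unfolding, take the outermost nesting level at which infinitely many rules are applied. From some point on, the unfolding stays within one call at that level. The flags of this call and the variables of the rules suspended outside it are never dropped. Whenever a rule of this call is applied, the head has at most one further variable. Passing to normal form only identifies variables or replaces them by constants, so the resulting program is thin. ∎
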